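# Compare Less, Decode as Well: The Number of Loss Evaluations in Structured Prediction with Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Surrogate kernel methods score a candidate output by comparing it with all $n$ training outputs. When each test input brings its own candidates, these comparisons cannot be shared, and reducing the output dimension need not remove them. We determine how many are needed, up to logarithmic factors. For any loss with an implicit Hilbert embedding, $M$ candidates can be decoded at the minimax rate with $n+M\sqrt n$ evaluations instead of $Mn$. This requires neither the embedding nor an output kernel, and both terms are necessary. For kernel-induced losses, we find the minimax excess risk for every evaluation budget and all input and output capacity exponents. Training outputs alone turn out to be suboptimal landmarks: comparing new candidates with past candidates as well always improves the exponent. Without any eigendecay assumption, the optimal cost per candidate drops from $n^{1/2}$ to $n^{3/8}$. The lower bounds hold for all adaptive, randomized and nonlinear decoders.

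## 1 INTRODUCTION

Predicting a molecule, a graph or a ranking often ends with a search through a list of candidates. Surrogate kernel methods (Brouard et al., 2016; Ciliberto et al., 2020) perform this search by giving each candidate a weighted sum of its losses against the $n$ training outputs. They access the outputs only through a routine that evaluates the loss, and they come with excess-risk bounds. The price is $n$ calls to this routine for every candidate.

El Ahmad et al. (2024) accelerate inference by sketching the outputs. This works well when all test inputs share one candidate set, since each candidate is sketched once. Their metabolite identification experiment shows what happens otherwise. There, each mass spectrum has its own candidates. Inference only goes from 1191 to 1112 seconds, of which 917 are spent sketching the candidates. The relevant cost is then the number of objects, or *landmarks*, with which a new candidate must be compared.

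In this work we ask how small this number can be at a given statistical accuracy, and which objects should serve as landmarks. Evaluation complexity has been studied for the input kernel at training time (Cesa-Bianchi et al., 2015; Fernández et al., 2019), and kernel thinning compresses a given kernel mean (Dwivedi and Mackey, 2024; Carrell et al., 2025). To our knowledge, the evaluation complexity of decoding has not been determined. Our contributions are the following.

- We give a scoring algorithm that works for arbitrary weights and any implicitly embedded loss. It scores $M$ candidates to statistical precision with $\tilde O(n+M\sqrt n)$ evaluations, training included.
- For kernel-induced losses, we give a decoder that also uses past candidates as landmarks. In the worst case, it needs polynomially fewer evaluations than every decoder restricted to training outputs.
- We prove matching lower bounds, which yield the minimax excess risk as a function of the budget in three access models.

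**Notations.** We write $\|\cdot\|$ for Euclidean and Hilbert norms, and $e_i$ for the standard basis vectors. The symbol $\lesssim$ hides constants that depend only on the capacity exponents, and $\tilde O$ also hides logarithms.

## 2 BACKGROUND

We recall the surrogate approach and then specify how evaluations are counted.

**Structured prediction with candidate lists.** Let $\phi$ be the feature map of an input kernel. As in Ciliberto et al. (2020), the loss of predicting $z$ when the truth is $y$ is $-k(z,y)$, where
$$k(z,y)=\langle\chi(z),\psi(y)\rangle .$$
After rescaling, $\phi,\chi,\psi$ take values in unit balls of separable Hilbert spaces. The maps $\chi$ and $\psi$ are unknown, and $k$ need not be symmetric. In the *kernel case*, $\chi=\psi$ and $\|\psi(y)\|=1$, so that $2-2k$ is the loss studied by El Ahmad et al. (2024). Let $h^*(x)=\mathbb E[\psi(y)\mid x]$.

A *request* $(x,Z)$ consists of an input, drawn from the same law as the training inputs, and a list of $n_c\ge2$ candidates whose law given $x$ is arbitrary. The learner receives an i.i.d. sample $(x_i,y_i)_{i\le n}$, together with $n$ unlabeled past requests and $n_{\rm te}$ test requests. All requests are i.i.d. and independent of the sample. If training examples come with their lists, past requests are obtained by splitting the data in two.

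There are $M=n_{\rm te}n_c$ test candidates, and we put $\Lambda=\log(8nM)$. The excess risk of the answers $\hat z\in Z$ is the average, over the test requests, of
$$\mathbb E\Big[\max_{z\in Z}\langle\chi(z),h^*(x)\rangle-\langle\chi(\hat z),h^*(x)\rangle\Big].$$
When the lists contain a Bayes prediction, this is the usual excess risk.

**Input Output Kernel Regression and sketching.** Let $K_X$ be the input Gram matrix and $k_X^x=(\langle\phi(x_i),\phi(x)\rangle)_i$. The ridge estimator is
$$\hat h(x)=\sum_{i=1}^n\alpha_i(x)\psi(y_i),\qquad \alpha(x)=(K_X+n\lambda I)^{-1}k_X^x .$$
Its decoder, IOKR, maximizes $\sum_i\alpha_i(x)k(z,y_i)$ over $z\in Z$. Output sketching projects $\hat h(x)$ onto the span of $m$ random combinations of the $\psi(y_i)$. A sub-sampling sketch costs $m$ evaluations per candidate, whereas a dense sketch costs $n$ for every $m$.

**Counting evaluations.** The learner knows the inputs and the input kernel. It refers to outputs and candidates by their positions and learns about them only by evaluating $k$. It may be adaptive and randomized, and may see all requests before answering. We consider three models.

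| Model | Losses | Pairs that may be evaluated | Budget |
|---|---|---|---|
| loss | all embedded losses | a candidate and a training output | $Q$ evaluations in total |
| out | kernel case | pairs containing a training output | $qM$ evaluations involving a test candidate |
| all | kernel case | all pairs | $qM$ evaluations involving a test candidate |

In the last two models, evaluations that involve no test candidate count as preprocessing and are free. In particular, the output Gram matrix $K_Y$ is available. Output sketching, reduced-rank regression (Brogat-Motte et al., 2022) and thinning of the training outputs all fall within model "out".

## 3 DECODING FROM FEW EVALUATIONS

This section constructs two decoders. The first has no output kernel, so it learns a substitute while it decodes. The second uses the output kernel to transfer weight from training outputs to past candidates.

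For the first decoder, each test candidate defines a *row* $a=(k(z,y_i))_{i\le n}$, whose entries are read one at a time. The row comes with known weights $w$, for instance $w=\alpha(x)$, and the goal is to estimate $w^\top a$.

**Completing a row.** A *completer* on a set $S$ of columns stores a positive definite matrix $W\in\mathbb R^{S\times S}$. Initially $W=I$, and $W$ is kept from one row to the next. Given a row $a$, a distribution $p$ on $S$ and a length $T$, it runs the following round.

1. While some $W_{ii}>4$, replace $W$ by $W-We_ie_i^\top W/(2W_{ii})$.
2. Set $c=0$. For $s=1,\dots,T$, let $f_s=Wc$, draw $i_s\sim p$, and read $a_{i_s}$. Put $r_s=a_{i_s}-f_s(i_s)$ and replace $c$ by $c+r_se_{i_s}/4$.
3. If $\sum_sr_s^2\le16$, clip each $f_s$ entrywise to $[-1,1]$ and return their average $\hat a$. Otherwise the round *fails*: replace $W$ by $W+Wcc^\top W/(c^\top Wc)$ and start a new round.

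Step 2 is online regression with kernel $W$. We show below that at most $|S|$ rounds ever fail, however many rows are presented.

**Multilevel scoring.** Fix $\eta\in(0,1]$ and $\delta\in(0,1)$. Pad with zero columns so that $n$ is a power of two, and set
$$\ell=\lceil\log(5n^2M/\delta)\rceil,\qquad b=\lceil480\ell^3/\eta^2\rceil,\qquad L=\lfloor\log_2\sqrt{n/b}\rfloor .$$
If $b\ge n$, read everything. Otherwise let $S_0=\{1,\dots,n\}$. Obtain $S_{l+1}$ by splitting $S_l$ into consecutive pairs and keeping one element of each pair, uniformly and independently. For $i\in S_l$, put $\xi_i^l=-1$ if $i$ is kept and $\xi_i^l=1$ otherwise. These sets are drawn once. Each level $l<L$ has its own completer on $S_l$, and the completers share no information.

For a row $a$ with weights $w$, read the $2^L\ell$ entries with the largest $|w_i|$, and let $\bar w$ be $w$ with these coordinates set to zero. Read $a$ on $S_L$. Call the completer of level $l$ with $p_i\propto\bar w_i^2$ and $T=2^lb$ to get $\hat a^l$, skipping the level if $\bar w$ vanishes on $S_l$. The estimated score is
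$$\widehat{w^\top a}=(w-\bar w)^\top a+2^L\sum_{i\in S_L}\bar w_ia_i+\sum_{l<L}2^l\sum_{i\in S_l}\xi_i^l\bar w_i\hat a_i^l. \tag{1}$$

**Candidates as landmarks.** In the kernel case, fix $\tau>0$ and an integer $1\le P\le n$. Let
$$\hat C_Y=\frac1n\sum_i\psi(y_i)\otimes\psi(y_i),\qquad R_0=\tau(\hat C_Y+\tau I)^{-1}.$$
Scan the past requests $(x'_r,Z'_r)$ for $r=1,\dots,P$, and set
$$u_r\in\arg\max_{u\in\psi(Z_r')}\big|\langle u,R_{r-1}\hat h(x'_r)\rangle\big|,\qquad R_r=(I-u_r\otimes u_r)R_{r-1}.$$
Thus each list contributes the candidate on which the current residual has the largest effect. Draw $\pi$ uniformly from $\{0,\dots,P-1\}$. For every input $x$,
$$\hat h(x)=\sum_{i=1}^nw_i\psi(y_i)+\sum_{r=1}^{\pi}w_r'u_r+R_\pi\hat h(x), \tag{2}$$
where
$$w=K_Y(K_Y+n\tau I)^{-1}\alpha(x),\qquad w'_r=\langle u_r,R_{r-1}\hat h(x)\rangle.$$
The kernel trick gives these weights from $O(n^2n_c)$ preprocessing evaluations.

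To score a new candidate, we drop the last term of (2). We estimate each of the two sums by Nyström interpolation with a sampled correction (Lemma 3). In model "out" we take $\pi=0$.

## 4 THEORETICAL ANALYSIS

We first analyze the scorer, which needs no statistical assumption. We then characterize the minimax risk in each model.

**Theorem 1 (Scoring error and cost).** *Let $v_1,\dots,v_n$ be unknown vectors in the unit ball of a Hilbert space. Fix any sequence of $M$ rows $a=(\langle u,v_i\rangle)_i$, each with its own unknown $u$ in the unit ball and its own known weights $w$. With probability at least $1-\delta$, every estimate (1) satisfies*
$$\big|\widehat{w^\top a}-w^\top a\big|\le\eta\|w\| .$$
*The algorithm processes the rows one by one. It always reads at most*
$$O\big(n\ell^4/\eta^2+M\sqrt n\,\ell^{3/2}/\eta\big)$$
*entries, and it performs $O(n^3+Mn\ell^4/\eta^2)$ arithmetic operations.*

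*Proof sketch.* Each failed round moves $W$ closer, in log-determinant divergence, to a regularized Gram matrix of the hidden $v_i$. A weighted mean squared error of order $2^{-l}$ therefore costs about $2^l$ entries per row and per column. Level $l$ needs this accuracy on $n2^{-l}$ columns, so it costs about $2^lM+n$. See Appendix B. ∎

Given the inputs and the candidate, $\|\alpha(x)\|$ bounds the standard deviation of the exact IOKR score. Theorem 1 thus works at the scale of the noise. It applies equally to the weights of nearest neighbors or of input-sketched ridge regression.

For the risk bounds we use two assumptions of El Ahmad et al. (2024), with constants fixed for convenience. We do not need their embedding property.

**Assumption 1 (Attainability).** $h^*(x)=H\phi(x)$ for an operator with $\|H\|_{\rm HS}\le2$.

**Assumption 2 (Capacity).** For known $\gamma_X,\gamma_Y\in(0,1]$, the operators $C_X=\mathbb E[\phi(x)\otimes\phi(x)]$ and $C_Y=\mathbb E[\psi(y)\otimes\psi(y)]$ satisfy $\operatorname{Tr}C_X^{\gamma_X}\le3$ and $\operatorname{Tr}C_Y^{\gamma_Y}\le3$.

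An exponent equal to $1$ imposes no condition, and no eigendecay is assumed for the candidates. Set
$$\varepsilon_n=n^{-\frac1{2(1+\gamma_X)}},\qquad\lambda=\varepsilon_n^2,\qquad\theta=\min\Big\{\frac{\gamma_X}{1+\gamma_X},\gamma_Y\Big\}\le\frac12 .$$
Let $\mathcal E_{\rm loss},\mathcal E_{\rm out},\mathcal E_{\rm all}$ be the minimax excess risks in the three models. The supremum runs over all kernels, losses and distributions that satisfy the assumptions.

**Theorem 2 (Implicitly embedded losses).** *Let $\gamma_Y=1$ and $Q\ge M$, and put $N=\min\{n,\ Q,\ (Q/M)^2\}$. Then*
$$(N\Lambda^2)^{-\frac1{2(1+\gamma_X)}}\lesssim\mathcal E_{\rm loss}\lesssim(N/\Lambda^4)^{-\frac1{2(1+\gamma_X)}} .$$

In other words, $q$ evaluations per candidate can exploit about $q^2$ training examples.

**Theorem 3 (Kernel-induced losses).** *Define*
$$\beta_{\rm out}=\frac{(1+\gamma_Y)(1-\theta)}{2\gamma_Y},\qquad\beta_{\rm all}=\frac12+\frac{2-3\theta}{2\gamma_Y(2-\theta)} .$$
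*For all $q\ge1$ and $\bullet\in\{{\rm out},{\rm all}\}$,*
$$\varepsilon_n+(q\Lambda)^{-\beta_\bullet}\lesssim\mathcal E_\bullet\lesssim\varepsilon_n+(q/\Lambda)^{-\beta_\bullet}.$$

*Proof sketch for Theorems 2 and 3.* The first upper bound applies Theorem 1 to a subsample. The second balances the three terms of (2); the residual is controlled by a telescoping identity for the $R_r$. For the lower bounds, we plant one good candidate in each list. We mask its comparisons by Gaussian noise whose dimension exceeds the per-candidate budget, so that even adaptive comparisons cannot cancel it. See Appendices C and D. ∎

**Corollary 1 (Cost of the optimal rate).** *Up to logarithmic factors, the rate $\varepsilon_n$ is attainable in model "loss" with $\gamma_Y=1$ exactly when $Q\gtrsim n+M\sqrt n$. In the kernel models, it is attainable exactly when $q\gtrsim n^{1/(2\beta_\bullet(1+\gamma_X))}$.*

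*Proof.* Equate the budget terms of Theorems 2 and 3 with $\varepsilon_n$. ∎

**Table 1.** Evaluations per test candidate that are necessary and sufficient for the optimal rate, up to logarithms.

| Capacities | Optimal rate | Training outputs only | All pairs |
|---|---|---|---|
| $\gamma_X=\gamma_Y=1$ | $n^{-1/4}$ | $n^{1/2}$ | $n^{3/8}$ |
| $\gamma_X=\gamma,\ \gamma_Y=1$ | $n^{-1/(2+2\gamma)}$ | $n^{1/2}$ | $n^{(2+\gamma)/(4+4\gamma)}$ |
| $\gamma_X=\gamma_Y=1/3$ | $n^{-3/8}$ | $n^{1/4}$ | $n^{21/88}$ |

**Remark 1 (Candidate landmarks always improve the exponent).** Since $0<\theta\le\min(\gamma_Y,1/2)$,
$$\beta_{\rm all}-\beta_{\rm out}=\frac{\theta}{2\gamma_Y}\Big(\gamma_Y-\frac{\theta}{2-\theta}\Big)>0 .$$
A direction that is faint in the training outputs is expensive to measure through them. It affects decoding only if candidates have a sizeable component along it. In that case, past candidates provide a cheaper measurement.

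**Remark 2 (Comparison with output sketching).** El Ahmad et al. (2024) obtain the rate $n^{-(1-\gamma)/(2+2\gamma)}$ with $\gamma=\max(\gamma_X,\gamma_Y)$, which gives no convergence in the first two rows of Table 1. In the third row, under an additional embedding property with exponent $1/3$, a sketch of size $n^{1/2}$ yields the rate $n^{-1/4}$. The lower bound on $\mathcal E_{\rm out}$ holds for every choice of sketch.

## 5 CONCLUSION

We determined the number of loss evaluations needed for decoding with input-dependent candidates, up to logarithmic factors. A quadratic saving is available without an output kernel. With one, past candidates give a further polynomial saving.

These are worst-case results for black-box losses. The algorithms do not reduce the arithmetic cost of IOKR, their constants are large, and we report no experiments. Finding practical versions and closing the logarithmic gaps remain open.

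## A PRELIMINARY RESULTS

We use two published facts.

**Fact 1** (from Musco and Musco, 2017, Theorem 3). Let $K\succeq0$, $\zeta>0$ and $d\ge2$, with $\operatorname{Tr}K(K+\zeta I)^{-1}\le d$. There is a set $J$ of $O(d\log d)$ indices such that $K-K_{:J}K_{JJ}^\dagger K_{J:}\preceq\zeta I$.

**Fact 2** (from Foucart and Rauhut, 2013, Theorem 9.2). Consider a $B\times N$ matrix with independent entries, each $B^{-1/2}$ times a Rademacher or standard Gaussian variable. If $B\ge Cs\log(eN)$ for an absolute constant $C$, then with probability at least $63/64$, every set of at most $s$ columns has Gram matrix $\succeq I/2$.

We also use that, for $A\succeq0$, $\gamma\in(0,1]$ and any orthonormal basis $(g_j)$, concavity gives
$$\operatorname{Tr}A^\gamma\le\sum_j\langle g_j,Ag_j\rangle^\gamma. \tag{3}$$

**Lemma 1 (Ridge regression).** *For a fresh input $x$, we have $\mathbb E\|\alpha(x)\|^2\le6\varepsilon_n^2$ and $\mathbb E\|\hat h(x)-h^*(x)\|^2\le10\varepsilon_n^2$.*

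*Proof.* We use the exchangeability argument of Mourtada and Rosasco (2022). Let
$$G=n\lambda I+\sum_i\phi(x_i)\otimes\phi(x_i),\qquad G_+=G+\phi(x)\otimes\phi(x),\qquad A=G_+-n\lambda I.$$
Since $n\lambda\ge1$, the Sherman–Morrison formula gives $G^{-1}\phi(x)=\nu G_+^{-1}\phi(x)$ with $\nu\in[1,2]$. As $\alpha_i(x)=\langle\phi(x_i),G^{-1}\phi(x)\rangle$,
$$\mathbb E\|\alpha(x)\|^2\le2\,\mathbb E\langle\phi(x),G_+^{-1}\phi(x)\rangle=\frac{2\,\mathbb E\operatorname{Tr}(AG_+^{-1})}{n+1}\le\frac{2\,\mathbb E\operatorname{Tr}A^{\gamma_X}}{(n+1)(n\lambda)^{\gamma_X}} .$$
By (3) in an eigenbasis of $C_X$ and Jensen's inequality, $\mathbb E\operatorname{Tr}A^{\gamma_X}\le3(n+1)^{\gamma_X}$. The bound is therefore at most $6/(n\lambda^{\gamma_X})=6\varepsilon_n^2$.

Given the inputs, $\hat h(x)$ has variance at most $\|\alpha(x)\|^2$ and bias $-n\lambda HG^{-1}\phi(x)$. Since $G_+^{-1}AG_+^{-1}\preceq I/(4n\lambda)$, the expected squared bias is at most
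$$\frac{4(n\lambda)^2}{n+1}\,\mathbb E\operatorname{Tr}(HG_+^{-1}AG_+^{-1}H^*)\le\lambda\|H\|_{\rm HS}^2\le4\varepsilon_n^2.\qquad∎$$

**Lemma 2 (Output residual).** *Let $(\sigma_j,g_j)$ be a complete system of eigenpairs of $\Sigma=\mathbb E[h^*(x)\otimes h^*(x)]$, and put $d_j=\sigma_j\,\mathbb E\langle g_j,R_0g_j\rangle$. If $n\tau\ge1$, then*
$$\sum_jd_j\lesssim\tau^{1-\theta},\qquad\sum_j\sqrt{d_j}\lesssim\tau^{1/2-\theta}.$$

*Proof.* We first show that $\operatorname{Tr}\Sigma^\theta\le4$. Jensen's inequality gives $\Sigma\preceq C_Y$, which settles the case $\theta=\gamma_Y$. Otherwise $\theta/(1-\theta)=\gamma_X$. The operators $\Sigma$ and $C_X^{1/2}H^*HC_X^{1/2}$ have the same nonzero eigenvalues. With $(\lambda_j,g_j')$ the eigenpairs of $C_X$, (3) and Hölder's inequality give
$$\operatorname{Tr}\Sigma^\theta\le\sum_j(\lambda_j\|Hg'_j\|^2)^\theta\le\|H\|_{\rm HS}^{2\theta}(\operatorname{Tr}C_X^{\gamma_X})^{1-\theta}\le4 .$$

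For a fixed $A\succeq I$, Sherman–Morrison gives
$$\mathbb E(A+\psi(y)\otimes\psi(y))^{-1}\preceq A^{-1}-\tfrac12A^{-1}C_YA^{-1}\preceq(A+C_Y/2)^{-1}.$$
Apply this to each training output in turn, conditionally on the others. It yields
$$\mathbb ER_0\preceq2\tau(C_Y+2\tau I)^{-1}\preceq2\tau(\Sigma+2\tau I)^{-1},$$
so $d_j\le\min(\sigma_j,2\tau)$. Finally, $\min(\sigma_j,2\tau)^\nu\le\sigma_j^\theta(2\tau)^{\nu-\theta}$ for $\nu\in\{1/2,1\}$. ∎

**Lemma 3 (Scoring with a known Gram matrix).** *Let $v_1,\dots,v_N$ have a known Gram matrix $K$, and let $\Gamma_m$ be the sum of its eigenvalues after the $m$ largest. For $\|u\|\le1$ and known $w$, one can estimate $\sum_iw_i\langle u,v_i\rangle$ to within $2\|w\|\sqrt{\Gamma_m}/m$, with probability at least $1-\delta$, from $O(m\log(2N/\delta))$ of the inner products.*

*Proof.* If $\Gamma_m=0$, at most $m$ of the vectors span the others and the sum is computed exactly. Otherwise put $\zeta=\Gamma_m/m$, so that $\operatorname{Tr}K(K+\zeta I)^{-1}\le2m$. Take $J$ from Fact 1, and let $\Pi$ project onto the span of $(v_i)_{i\in J}$.

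Write $a_i=\langle u,v_i\rangle$. The numbers $\hat a_i=\langle u,\Pi v_i\rangle$ are determined by $K$ and $a_J$, and $\|a-\hat a\|^2\le\zeta$.

Draw $i$ with probability $w_i^2/\|w\|^2$. The variable $\|w\|^2(a_i-\hat a_i)/w_i$ has mean $w^\top(a-\hat a)$ and second moment at most $\|w\|^2\zeta$. By Chebyshev's inequality, an average of $m$ copies has the stated accuracy with probability at least $3/4$. Add to $w^\top\hat a$ the median of $\lceil8\log(1/\delta)\rceil$ such averages. ∎

## B SCORING ERROR AND COST

**Lemma 4 (Completer).** *Over all calls with rows as in Theorem 1, a completer on $S$ has at most $|S|$ failed rounds and at most $6|S|$ updates in Step 1. Each call returns, with probability at least $1-(|S|+1)e^{-\ell}$, a vector satisfying*
$$\sum_ip_i(a_i-\hat a_i)^2\le40\ell/T .$$

*Proof.* Let $U=I+(\langle v_i,v_j\rangle)_{i,j\in S}$. Then $U\succeq I$ and $U_{ii}\le2$. Every row, restricted to $S$, satisfies $aa^\top\preceq U$. The potential
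$$\Phi(W)=\operatorname{Tr}(W^{-1}U)-\log\det(W^{-1}U)-|S|$$
is nonnegative, and $\Phi(I)\le|S|$.

An update in Step 1 adds $e_ie_i^\top/W_{ii}$ to $W^{-1}$ and halves $\det W$. It changes $\Phi$ by $U_{ii}/W_{ii}-\log2<-1/6$.

In Step 2, consider $F(c)=2c^\top a-c^\top Wc$. Iteration $s$ increases it by
$$r_s^2/2-r_s^2W_{i_si_s}/16\ge r_s^2/4.$$
A failed round thus ends with $F(c)>4$, and
$$c^\top Uc\ge(c^\top a)^2\ge F(c)\,c^\top Wc>4c^\top Wc .$$
The update in Step 3 subtracts $cc^\top/(2c^\top Wc)$ from $W^{-1}$ and doubles $\det W$. It changes $\Phi$ by less than $\log2-2<-1$. Both counts follow.

For the accuracy, fix a round and condition on its past. Let $\bar r_s$ be the residual of the clipped $f_s$ at $i_s$, so that $\bar r_s^2\le\min(r_s^2,4)$. Let $m_s$ be the conditional mean of $\bar r_s^2$ before $i_s$ is drawn. The conditional mean of $e^{-\bar r_s^2/4}$ is at most $1-(1-e^{-1})m_s/4\le e^{-m_s/8}$. Hence
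$$\mathbb E\exp\Big(\sum_s m_s/8-\sum_s\bar r_s^2/4\Big)\le1.$$
Except with probability $e^{-\ell}$, the round therefore either fails or has $\sum_sm_s\le32+8\ell\le40\ell$. By convexity, the returned average has weighted squared error at most $\sum_sm_s/T$. A call has at most $|S|+1$ rounds, so a union bound concludes. ∎

**Proof of Theorem 1.** If $b\ge n$, the scores are exact and cost $Mn\le M\sqrt{nb}$ entries. Assume $b<n$, so that $L\le\ell$.

*Cost.* The entries read directly number at most $M(2^L\ell+n2^{-L})\le3M\sqrt{nb}$. By Lemma 4, level $l$ runs at most $M+n2^{-l}$ rounds of length $2^lb$. The total is at most $4M\sqrt{nb}+nb\ell$ entries.

A round takes $O(nb)$ operations apart from the updates of $W$, and there are at most $M\ell+2n$ rounds. The updates at level $l$ take $O((n2^{-l})^3)$ operations. This gives the arithmetic bound.

*Error.* Fix a row and normalize $\|w\|=1$. With $h=2^L\ell$, we have $\bar w_i^2\le1/h$. The set $S_l$ contains one uniform index from each consecutive block of length $2^l$, independently across blocks. Thus $\omega_l=\sum_{i\in S_l}\bar w_i^2$ is a sum of independent variables in $[0,1/h]$ with mean at most $2^{-l}$. From $\mathbb Ee^{h\omega_l}\le\exp((e-1)h2^{-l})$ we get
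$$\mathbb P(\omega_l>3\cdot2^{-l})\le e^{-\ell}. \tag{4}$$

If each $\hat a^l$ equalled $a$, formula (1) would telescope to $w^\top a$. Its error is therefore
$$E=\sum_{l<L}2^l\sum_{i\in S_l}\xi_i^l\bar w_i(a_i-\hat a_i^l).$$
Condition on $S_0,\dots,S_l$ and on the entire runs of the completers of levels $0,\dots,l$. None of these depends on the choices that define $S_{l+1}$. The term of level $l$ is then a Rademacher sum over pairs, whose squared coefficients add up to at most
$$V_l=2\cdot4^l\sum_{i\in S_l}\bar w_i^2(a_i-\hat a_i^l)^2 .$$
Consequently, $\mathbb E\exp(\mu E-\mu^2\sum_lV_l/2)\le1$ for every real $\mu$.

Outside the exceptional events of (4) and Lemma 4, $V_l\le240\ell/b$, so $\sum_lV_l\le\eta^2/(2\ell)$. Taking $\mu=\pm2\ell/\eta$ shows that this bound and $|E|>\eta$ hold together with probability at most $2e^{-\ell}$. The row therefore fails with probability at most $(L(n+2)+2)e^{-\ell}\le\delta/M$. ∎

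## C EXCESS-RISK UPPER BOUNDS

If all estimated scores in a list are within $e$ of $\langle\chi(z),h^*(x)\rangle$, their maximizer loses at most $2e$. Any answer loses at most $2$.

**Proof of the upper bound in Theorem 2.** Train on $n'=\lfloor cN/\Lambda^4\rfloor$ examples, with $c$ a small absolute constant. If $n'<2$, the claim is trivial. Otherwise apply Theorem 1 conditionally on the data, with $w=\alpha(x)$, $\eta=1$ and $\delta=1/n'$. The cost is $O(n'\Lambda^4+M\sqrt{n'}\Lambda^{3/2})$, which is at most $Q$ for $c$ small. By Lemma 1, the excess risk is at most
$$2\,\mathbb E\|\hat h(x)-h^*(x)\|+2\,\mathbb E\|\alpha(x)\|+2/n'\lesssim\varepsilon_{n'}.\qquad∎$$

**Parameters for Theorem 3.** For an integer $m\ge1$, define
$$t=m^{-1/\gamma_Y},\qquad\tau=\begin{cases}t/m&\text{in model out},\\t^{2/(2-\theta)}&\text{in model all},\end{cases}\qquad\kappa^2=\frac{t}{m\tau}. \tag{5}$$
In model "out", $\kappa=1$. In model "all", $\kappa^2=\tau^{-\theta/2}/m\le1$, because $\theta\le\gamma_Y$. In both models, writing $\beta=\beta_\bullet$,
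$$\kappa\,\tau^{(1-\theta)/2}=m^{-\beta}. \tag{6}$$

**Proof of the upper bound in Theorem 3.** Take $m=\lfloor\min\{cq/\Lambda,\varepsilon_n^{-1/\beta}\}\rfloor$ with $c$ a small absolute constant. The case $m=0$ is trivial. By (6),
$$\tau^{(1-\theta)/2}\ge m^{-\beta}\ge\varepsilon_n\ge n^{-(1-\theta)/2},$$
so $n\tau\ge1$. In model "all", take $P=\lceil m^2\kappa^2\rceil$. Since $1\le m^2\kappa^2=mt/\tau\le1/\tau\le n$, enough past requests are available.

Apply Lemma 3 to both sums in (2), with $\delta=1/(nn_c)$. This costs $O(m\Lambda)\le q$ evaluations per candidate, and all estimates in a list succeed with probability at least $1-2/n$. It remains to show that each of the three terms contributes $O(m^{-\beta})$.

*Training landmarks.* The spectral decomposition of $\hat C_Y$ gives
$$n\tau\|w\|^2+\|R_0\hat h(x)\|^2=\langle\hat h(x),R_0\hat h(x)\rangle.$$
Since $0\preceq R_0\preceq I$, Lemmas 1 and 2 yield
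$$\mathbb E\big[n\tau\|w\|^2+\|R_0\hat h(x)\|^2\big]\le20\varepsilon_n^2+2\sum_jd_j\lesssim\tau^{1-\theta}. \tag{7}$$
Projecting the training outputs onto the top $m$ eigenvectors of $C_Y$ shows that the eigenvalue tail of $K_Y$ satisfies
$$\mathbb E\Gamma_m\le n\sum_{j>m}\lambda_j(C_Y)\le3^{1/\gamma_Y}nmt.$$
By Cauchy–Schwarz, the error bound of Lemma 3 has expectation
$$\lesssim\Big(\frac{\tau^{1-\theta}}{n\tau}\Big)^{1/2}\frac{\sqrt{nmt}}m=m^{-\beta}.$$
In model "out", the dropped term is $R_0\hat h(x)$, so (6) and (7) finish the proof. We continue with model "all".

*Candidate landmarks.* The $u_r$ are unit vectors, so $\|R_{r-1}g\|^2-\|R_rg\|^2=\langle u_r,R_{r-1}g\rangle^2$ for every $g$. Summing gives
$$\sum_{r=1}^P\langle u_r,R_{r-1}g\rangle^2\le\|R_0g\|^2. \tag{8}$$
In particular, $\|w'\|\le\|R_0\hat h(x)\|$. The Gram matrix of the $u_r$ has trace at most $P\le2m^2\kappa^2$. By (7), the error bound of Lemma 3 has expectation $\lesssim\kappa\tau^{(1-\theta)/2}=m^{-\beta}$.

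*Dropped term.* The past request $r$ is independent of $(R_{r-1},\hat h)$ and has the law of a test request. Hence
$$\mathbb E\max_{z\in Z}\big|\langle\psi(z),R_\pi\hat h(x)\rangle\big|=\frac1P\sum_{r=1}^P\mathbb E\big|\langle u_r,R_{r-1}\hat h(x'_r)\rangle\big| .$$
Each $R_{r-1}$ is a contraction, so replacing $\hat h$ by $h^*$ inside these inner products costs $O(\varepsilon_n)$. Expand $h^*(x_r')$ in the basis $(g_j)$ of Lemma 2. By Cauchy–Schwarz, (8) and $R_0^2\preceq R_0$, what remains is at most
$$\frac1P\sum_j\mathbb E\sum_{r=1}^P\big|\langle h^*(x_r'),g_j\rangle\langle u_r,R_{r-1}g_j\rangle\big|\le\frac1P\sum_j\sqrt{P\sigma_j\,\mathbb E\|R_0g_j\|^2}\lesssim\frac{\tau^{1/2-\theta}}{\sqrt P}.$$
Since $P\ge m\tau^{-\theta/2}$, the last expression is at most $m^{-\beta}$. ∎

## D LOWER BOUNDS

The lower bound of Theorem 3 is the combination of Lemmas 5 and 6. For Theorem 2, observe that a learner in model "loss" is also a learner in model "out" with $q=Q/M$, and that $\beta_{\rm out}=1/(1+\gamma_X)$ when $\gamma_Y=1$. The same two lemmas then give the claim.

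In both constructions, $x$ is uniform on $\{-1,1\}^D$ and
$$\phi(x)=2^{-1/2}\big(1,\ D^{-1/(2\gamma_X)}x\big).$$
Then $\|\phi(x)\|\le1$ and $\operatorname{Tr}C_X^{\gamma_X}\le2$.

**Lemma 5 (Reading the labels).** *The excess risk is $\gtrsim\varepsilon_{n'}$ in the worst case, where $n'=n$ in the kernel models and $n'=\min(n,Q\Lambda)$ in model "loss".*

*Proof.* Let $D=\lceil n'^{\gamma_X/(1+\gamma_X)}\rceil$ and $a=D^{-1/(2\gamma_X)}/10$, so that $a^2n'/D\le1/100$. Outputs are $\pm1$, the kernel is their product, and every list is the same and contains both signs. Draw $\omega$ uniformly from the unit sphere of $\mathbb R^D$ and set $\mathbb E[y\mid x]=a\langle\omega,x\rangle$. This mean has absolute value at most $1/10$, and both assumptions hold.

Fix a test request with input $x$, and put $\zeta=\langle\omega,x\rangle$. By rotation invariance, $\zeta$ is independent of the inputs. Since $\mathbb E\zeta^2=1$ and $\mathbb E\zeta^4\le3$, we have $\mathbb E|\zeta|\ge1/\sqrt3$.

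Condition on all inputs and on the unordered pair $\{\omega,\ \omega-2\zeta x/D\}$. Its two elements are equally likely and call for opposite answers. A wrong answer costs $2a|\zeta|$. The two possible means of $y_i$ differ by $2a\zeta\langle x,x_i\rangle/D$, and the Kullback–Leibler divergence for this label is at most $4/3$ times the squared difference.

In model "loss", each evaluation reveals one label. We have
$$\mathbb E\sum_i\langle x,x_i\rangle^2=nD,\qquad\mathbb E\max_i\langle x,x_i\rangle^2\le4D\Lambda,$$
the latter because $\mathbb E\exp(\langle x,x_i\rangle^2/(4D))\le\sqrt2$. In every model, the chain rule therefore bounds the expected divergence between the two transcripts by
$$\mathbb E\,\mathrm{KL}\le\frac{64}{3}\,\frac{a^2n'}D\le0.22 .$$
The conditional error probability is at least $(1-\mathrm{TV})/2$. By Pinsker's inequality and Cauchy–Schwarz, the excess risk is at least
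$$a\,\mathbb E[|\zeta|(1-\mathrm{TV})]\ge a\big(1/\sqrt3-\sqrt{0.11}\big)\gtrsim\varepsilon_{n'}.\qquad∎$$

**Lemma 6 (Finding a planted candidate).** *For $q\ge1$ and $\bullet\in\{{\rm out},{\rm all}\}$, we have $\mathcal E_\bullet\gtrsim(q\Lambda)^{-\beta_\bullet}$.*

*Proof.* Let $s=\lceil2048q\rceil$ and $B=\lceil C_0s\Lambda\rceil$, with $C_0\ge1$ a large absolute constant. Define $t,\tau,\kappa$ by (5) with $m=B$. Put $D=\lfloor\tau^{-\theta}\rfloor\ge\tau^{-\theta}/2$ and $c_1=1/200$. There are at most $3nM$ training outputs and candidates altogether; we call them *objects*.

**The instance.** Outputs are unit vectors of $\mathbb R^D\times\mathbb R^B\times\mathbb R\times\mathbb R^{N_0}$, with the linear kernel. Given $x$, draw $\xi$ uniformly from $\{-1,1\}^B$ and set
$$y=\big(\tfrac12\sqrt\tau\,x,\ \tfrac12\sqrt t\,\xi,\ \rho,\ 0\big).$$
The constant $\rho\ge0$ makes the norm one, which is possible since $\tau D\le1$ and $tB\le1$. The assumptions hold because
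$$\|H\|_{\rm HS}^2=2\rho^2+\tfrac12\tau D^{1+1/\gamma_X}\le\tfrac52,\qquad\operatorname{Tr}C_Y^{\gamma_Y}\le D\tau^{\gamma_Y}+Bt^{\gamma_Y}+1\le3 .$$

In each list, one uniformly chosen position is *planted*. Let $\iota=1$ at this position and $\iota=0$ elsewhere. A candidate for input $x$ is
$$z=\big(\iota c_1\kappa\,x/\sqrt D,\ g,\ 0,\ \rho'e\big).$$
Here $g\sim\mathcal N(0,I_B/(4B))$ is replaced by $0$ if $\|g\|^2>3/4$, the vector $e$ is a uniform standard basis vector, and $\rho'\ge0$ makes the norm one. These draws are independent across candidates.

Unplanted candidates have true score zero. By (6), the planted one has true score
$$c_1\kappa\sqrt{\tau D}/2\ge c_1B^{-\beta_\bullet}/\sqrt8 .$$
It is enough to show that, for at least half of the test requests, the learner finds it with probability at most $3/4$.

**Two reductions.** We have $\mathbb P(\|g\|^2>3/4)\le e^{-0.45B}$. For $N_0$ large, with probability at least $15/16$ no $g$ is replaced and all the vectors $e$ are distinct. At a cost of $1/16$ in probability, we may thus use an ideal oracle. It never replaces $g$, ignores the last block for distinct objects, and returns $1$ for identical ones. Extend the learner arbitrarily to this oracle, keeping its budget.

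An evaluation involves at most two lists. So for at least half of the test lists, the expected number of evaluations involving the list is at most $4qn_c$. Fix such a list, with input $x$, and abort the learner before this number exceeds $64qn_c$. By Markov's inequality, this costs another $1/16$.

**One candidate reveals little.** Let $\mathbb P_j$ be the law when position $j$ of this list is planted, and $\mathbb P_0$ the law when none of its positions is planted. The other lists are unchanged. Fix $j$, and let $g$ be the Gaussian vector at that position.

Associate with every other object $o$ a vector $p_o\in\mathbb R^B$. It is $\xi_o/\sqrt B$ for a training output and $2g_o$ for a candidate. Up to a known factor, comparing position $j$ with $o$ returns $\langle g,p_o\rangle+\iota\mu_o$. With $x_o$ the input attached to $o$, the shifts are as follows.

- For a training output, $\mu_o=c_1\langle x,x_o\rangle/(B\sqrt D)$, by (5).
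- For a planted candidate of another list, $\mu_o=2c_1^2\kappa^2\langle x,x_o\rangle/D$. This comparison is allowed only in model "all", where $\kappa^2/\sqrt D\le\sqrt2/B$.
- For every other object, $\mu_o=0$.

By Hoeffding's inequality, $|\langle x,x_o\rangle|\le4\sqrt{D\Lambda}$ for all objects outside the list, with probability at least $63/64$. Together with Fact 2, this gives an event of probability at least $31/32$, independent of $g$, on which two properties hold:

1. Every allowed comparison has $|\mu_o|\le4c_1\sqrt\Lambda/B$.
2. Every set of at most $s$ vectors $p_o$ has Gram matrix $\succeq I/2$.

Work on this event, and condition on everything except $g$, including the learner's randomness. Evaluations that do not involve position $j$ then have the same fixed answers under $\mathbb P_0$ and $\mathbb P_j$. Stop the learner before its $(s+1)$-th evaluation involving $j$. Repeated evaluations can be ignored.

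Let $V$ be the matrix with entries $\langle p_o,p_{o'}\rangle/(4B)$. After comparisons with a set $J$ of objects, the answer for the next object $o$ is Gaussian under both laws. Its variance is $V_{oo}-V_{oJ}V_{JJ}^{-1}V_{Jo}$ under both, and its two means differ by $\mu_o-V_{oJ}V_{JJ}^{-1}\mu_J$. By the Schur complement formula, the divergence of this step equals the increase of $\frac12\mu_J^\top V_{JJ}^{-1}\mu_J$ when $o$ joins $J$.

These increases telescope along every adaptive path. The divergence between the stopped transcripts is therefore at most
$$\frac12\cdot8B\cdot s\cdot\frac{16c_1^2\Lambda}{B^2}\le64c_1^2 .$$
By Pinsker's inequality, their total variation distance is at most $1/32$. Without the conditioning, it is at most $1/16$.

**Conclusion.** Let $N_j$ count the evaluations involving position $j$, and let $\hat\jmath$ be the answer. We have shown that
$$\mathbb P_j(\hat\jmath=j)\le\mathbb P_0(\hat\jmath=j)+\mathbb P_0(N_j>s)+1/16 .$$
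Since $\sum_jN_j\le128qn_c$, at most $n_c/16$ positions have $N_j>s$. Averaging over $j$ and undoing the two reductions bounds the success probability by $1/n_c+4/16\le3/4$. ∎

## E CONTRIBUTIONS AND PREVIOUS WORKS

The closest upper bounds come from kernel thinning. Given a kernel, it compresses an empirical mean to $m$ points with error $\tilde O(1/m)$ on a finite query set (Dwivedi and Mackey, 2024; Shetty et al., 2022; Carrell et al., 2025, Theorem 1). The sufficiency of $\tilde O(\sqrt n)$ evaluations per candidate *in the kernel case* is essentially contained in that work. Thinning compares the training outputs with each other, which model "loss" does not allow, and it treats one weight vector at a time.

Several tools are borrowed:

- Kernel interpolation as a control variate, used in Lemma 3, is classical; see Oates et al. (2017).
- The telescoping in (1) is that of multilevel Monte Carlo (Heinrich, 2001).
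- Rank-one log-determinant updates appear in Davis et al. (2007). This potential was used for online matrix prediction by Christiano (2014) and Liu et al. (2020), and Lemma 4 is a row-wise variant of their guarantees.
- The operators $R_r$ are products of Kaczmarz projections.
- The comparison of planted and null laws follows the pattern of bandit lower bounds (Auer et al., 2002).
- Low-rank predictions have been used empirically to save evaluations in model selection (Zhou et al., 2025).

To our knowledge, three results are new: the $\tilde O(n+M\sqrt n)$ scorer for unknown embeddings and row-dependent weights, the polynomial gain from candidate landmarks, and the matching lower bounds on the decoded excess risk.
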